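# Measure Based Regularization of Infinite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the reproducing kernel of the Gaussian regularizer weighted by an arbitrary marginal distribution $P$. It yields a graph Laplacian whose spectrum is consistent for every distribution on $\mathbb R^d$. We then consider distributions made of log-Sobolev clusters of any shape. When $P$ is known, the eigenfunctions of this kernel learn Lipschitz functions from $n$ labels with squared error $(1+o(1))\log d/\log n$, and the constant is optimal. When $P$ is unknown, almost exponentially many labels can be useless.

## 1 Introduction

Unlabeled data helps a learning algorithm through an assumption that ties the labels to the distribution $P$ of the inputs. The usual one is the cluster assumption, which asks the target to vary little where $P$ has much mass. Bousquet, Chapelle and Hein [7] expressed it by the regularizer

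$$\int\|\nabla f\|^2\,dP \tag{1}$$

and were left with three difficulties. The kernel of a weighted regularizer was out of reach. Their link with graphs required a fixed smooth function and a Lipschitz density. Finally, their method worked in the plane but not on real data, and they suspected the dimension.

Their paper ends with the proposal to weight all the derivatives in the norm of the Gaussian kernel. We study it in the form

$$\Omega_t(f)=\sum_{k\ge1}\frac{t^{k-1}}{k!}\int\|D^kf\|^2\,dP, \tag{2}$$

where $\|D^kf\|^2=\sum_{i_1,\dots,i_k}(\partial_{i_1}\cdots\partial_{i_k}f)^2$.¹ Let $\varphi_t$ be the density of $N(0,tI)$ and $p_t=P*\varphi_t$. We show that the kernel associated with (2) is

$$K_t(x,x')=\int\frac{\varphi_t(z-x)\,\varphi_t(z-x')}{p_t(z)}\,dz. \tag{3}$$

The same object is thus a Markov kernel and a regularizer which is linear in $P$ and monotone in $t$. Our two main results come from using both descriptions.

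> *There is a normalization of the Gaussian graph whose spectrum converges to that of (1) for every probability measure on $\mathbb R^d$.*

> *Once a log-Sobolev cluster is known, $d^{1/\varepsilon+o(1)}$ labels suffice to learn a Lipschitz function on it with squared error $\varepsilon$, whatever its shape. If it is unknown, $\exp(d/\log^3d)$ labels may do no better than a constant.*

Section 2 computes the kernel and section 3 proves the first statement. Section 4 counts the eigenvalues of (2) and derives the bound on the number of labels. Section 5 gives the lower bounds. The closest earlier work is discussed along with each result.

## 2 The kernel of the weighted regularizer

In this section and the next, $P$ is any Borel probability measure on $\mathbb R^d$. Let $X\sim P$ and $Z\sim N(0,I)$ be independent, and let $P_t$ be the law of $\tilde X=X+\sqrt tZ$. Let $\mathcal H_t$ be the space of real functions on $\mathbb R^d$ which extend holomorphically to $\mathbb C^d$ and satisfy

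$$\|f\|_{\mathcal H_t}^2=\int f^2dP+t\,\Omega_t(f)<\infty .$$

**Theorem 2.1** *The map $g\mapsto g*\varphi_t$ is an isometry of $L_2(P_t)$ onto $\mathcal H_t$. The space $\mathcal H_t$ has the reproducing kernel (3), and*

$$\Omega_t(g*\varphi_t)=t^{-1}\,\mathbb E\operatorname{Var}\big(g(\tilde X)\mid X\big). \tag{4}$$

*If all points of a set $B$ are within distance $r$ of $x$, then*

$$K_t(x,x)\le e^{r^2/t}/P(B). \tag{5}$$

**Proof:** We apply the Segal–Bargmann transform [3] around each point. Fix $x$ and $g\in L_2(N(x,tI))$. Let $c_\nu$ be the coefficients of $g(x+\sqrt t\,\cdot)$ in the orthonormal Hermite basis. For $f=g*\varphi_t$, the generating function of this basis gives

$$f(x+w)=\mathbb E\Big[g(x+\sqrt tZ)\,e^{\langle w,Z\rangle/\sqrt t-\|w\|^2/2t}\Big]=\sum_\nu\frac{c_\nu w^\nu}{\sqrt{t^{|\nu|}\nu!}} .$$

Hence $f$ is entire, and by Parseval's identity

$$\sum_{k\ge0}\frac{t^k}{k!}\|D^kf(x)\|^2=\sum_\nu\frac{t^{|\nu|}}{\nu!}(\partial^\nu f(x))^2=\mathbb E\,g(x+\sqrt tZ)^2. \tag{6}$$

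Conversely, if $f$ is entire and the left side is finite, its Taylor coefficients at $x$ define such a $g$. This $g$ does not depend on $x$, because the Laplace transform of $g\varphi_t$ is everywhere finite and is determined by $f$. Integrating (6) against $P$ gives the isometry. Removing the term $k=0$ gives (4).

Let $X'$ have law $P$ conditioned on $B$. Then $p_t(z)\ge P(B)\,\mathbb E\varphi_t(z-X')$, and by Jensen's inequality

$$K_t(x,x)\le\frac1{P(B)}\,\mathbb E\int\frac{\varphi_t(z-x)^2}{\varphi_t(z-X')}dz=\frac{\mathbb E\,e^{\|x-X'\|^2/t}}{P(B)} .$$

This proves (5). In particular $\rho_x=\varphi_t(\cdot-x)/p_t$ belongs to $L_2(P_t)$ for every $x$. Since $f(x)=\langle g,\rho_x\rangle$ in this space, the kernel is $\langle\rho_x,\rho_{x'}\rangle$, which is (3). □

By (4), the regularizer is the penalty for inconsistent predictions under Gaussian input noise. To first order in $t$, a relation of this kind goes back to [4]. Kernels of the form (3) also occur as bi-stochastic kernels [11], in the theory of data augmentation [24], and as the transition kernel of the proximal sampler [10]. What we need is their identification with (2).

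Define $S:L_2(P_t)\to L_2(P)$ by $Sg=\mathbb E[g(\tilde X)\mid X]$. Its adjoint $S^*u=((uP)*\varphi_t)/p_t$ is injective, as one sees by Fourier transform. The integral operator of (3) on $L_2(P)$ is $K_t=SS^*$. By polar decomposition, the least value of $\|g\|^2$ subject to $Sg=u$ is $\|K_t^{-1/2}u\|^2$. Therefore

$$\mathcal E_t(u)=\inf\{\Omega_t(f):f\in\mathcal H_t,\ f=u\ \ P\text{-a.e.}\}$$

is the quadratic form of the nonnegative self-adjoint operator

$$L_t=(K_t^{-1}-I)/t. \tag{7}$$

## 3 A graph Laplacian for all distributions

The kernel (3) is symmetric and satisfies $\int K_t(x,x')dP(x')=1$. It can be written as

$$K_t(x,x')=\varphi_{2t}(x-x')\cdot\big(\varphi_{t/2}*p_t^{-1}\big)\big(\tfrac{x+x'}2\big).$$

This is a Gaussian weight divided by a harmonic mean of the density near the midpoint. The Laplacian of the corresponding graph is $(I-K_t)/t=L_t(I+tL_t)^{-1}$. So the graph and the regularizer have the same eigenfunctions at every bandwidth.

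To describe the limit $t\to0$ we give (1) its usual meaning for a general measure [6]. Let $\mathcal G$ be the closure of $\{(f,\nabla f):f\in C_c^\infty\}$ in $L_2(P)\times L_2(P)^d$. By a cutoff argument, it contains $(f,\nabla f)$ for every smooth $f$ such that $f$ and $\nabla f$ are square integrable. The form

$$\mathcal E(u)=\min\{\|v\|^2:(u,v)\in\mathcal G\}$$

is closed. We call its operator $L$ the Laplacian of $P$. For a smooth positive density $p$ it is $-p^{-1}\operatorname{div}(p\nabla\,\cdot)$.

Let $\lambda_j$ and $\lambda_j(t)$ be the min-max values of $L$ and $L_t$, taken to be infinite if $j>\dim L_2(P)$. The minimizing $v$ depends linearly on $u$. Approximating a basis therefore shows that $\lambda_j$ is also the min-max value of $\int\|\nabla f\|^2dP/\int f^2dP$ over $C_c^\infty$.

**Proposition 3.1** *For every $P$ and every $j$, $\lambda_j(t)$ decreases to $\lambda_j$ as $t$ decreases to $0$.*

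**Proof:** The series (2) is nondecreasing in $t$ and its first term is (1). This gives monotonicity and $\lambda_j(t)\ge\lambda_j$. For $g\in C_c^\infty$, formula (4) and the Gaussian Poincaré inequality give

$$\Omega_t(g*\varphi_t)\le\int\big(\|\nabla g\|^2*\varphi_t\big)\,dP. \tag{8}$$

Both $g*\varphi_t\to g$ and $\|\nabla g\|^2*\varphi_t\to\|\nabla g\|^2$ uniformly. Applying this on a $j$-dimensional test space gives $\limsup\lambda_j(t)\le\lambda_j$. □

Now let $X_1,\dots,X_m$ be independent with law $P$, and put $\hat p=\frac1m\sum_a\varphi_t(\cdot-X_a)$. As in regularized spectral clustering [20], we add a constant $\delta$ to the density in order to discount outliers:

$$w(x,x')=\frac1m\int\frac{\varphi_t(z-x)\varphi_t(z-x')}{\hat p(z)+\delta}\,dz,\qquad W_{ab}=w(X_a,X_b).$$

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $W$. Take eigenvectors $v_i$ which are orthonormal for the inner product $\frac1m\sum_av(a)v'(a)$. When $\kappa_i>0$, extend them by $\hat f_i=\kappa_i^{-1}\sum_bw(\cdot,X_b)v_i(b)$.

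**Theorem 3.2** *Let $t$ and $\delta$ depend on $m$ in such a way that*

$$t\to0,\qquad\delta/t\to0,\qquad m\,\delta\,t^{d/2}/\log m\to\infty .$$

*For every probability measure $P$ on $\mathbb R^d$, almost surely and for all $j$,*

$$(1-\kappa_j)/t\longrightarrow\lambda_j .$$

*If $\lambda_j<\lambda_{j+1}$, then $\hat f_1,\dots,\hat f_j$ are asymptotically orthonormal in $L_2(P)$, and their distances to the span of the first $j$ eigenfunctions of $L$ tend to $0$.*

**Proof:** Let $\hat P$ be the empirical measure and $\hat\Omega_t$ its regularizer. Write $\|g\|_2$ for the norm in $L_2(dz)$. For $g$ in this space and $f=g*\varphi_t$, put

$$A(g)=\int f^2dP,\qquad B(g)=t\int\|\nabla f\|^2dP,\qquad Q(g)=t\,\hat\Omega_t(f)+\delta\|g\|_2^2 .$$

Define $\hat A$ and $\hat B$ like $A$ and $B$, with $\hat P$ in place of $P$. Theorem 2.1 applied to $\hat P$ gives $\int g^2(\hat p+\delta)dz=\hat A+Q$.

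The map $T:g\mapsto(f(X_a))_a$ on $L_2((\hat p+\delta)dz)$ satisfies $TT^*=W$. Hence $\mu_j=(\kappa_j^{-1}-1)/t$ is the $j$-th min-max value of $Q/(t\hat A)$. Since $(1-\kappa_j)/t=(\mu_j^{-1}+t)^{-1}$, it suffices to prove $\mu_j\to\lambda_j$.

*Upper bound.* Fix a finite dimensional subspace of $C_c^\infty$. Use (8) for $\hat P$, the law of large numbers and $\delta/t\to0$. Uniformly on the unit sphere of the subspace, we get

$$Q(g)/t\le\int\|\nabla g\|^2dP+o(1),\qquad \hat A(g)\to\int g^2dP .$$

A countable family of such subspaces gives $\limsup\mu_j\le\lambda_j$.

*Concentration.* Suppose that $\Xi_a$ are i.i.d. positive operators on a separable Hilbert space, with $\mathbb E\Xi_a\preceq I$ and $\operatorname{tr}\Xi_a\le R$, where $R\ge1$. Then for $0<\varepsilon\le1$

$$\mathbb P\Big[\big\|\tfrac1m\textstyle\sum_a\Xi_a-\mathbb E\Xi_1\big\|>\varepsilon\Big]\le16R\,e^{-m\varepsilon^2/3R}. \tag{9}$$

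This is the matrix Bernstein inequality [21, Theorem 7.7.1]. Indeed, the total variance is dominated by $mR\,\mathbb E\Xi_1$, hence by an operator of norm $mR$ and trace at most $2mR^2$. The inequality passes to Hilbert space through finite dimensional projections.

Each of $\hat A$ and $\hat B$ is the form of an average of i.i.d. positive operators $U_a$ on $L_2(dz)$. Their traces are $\|\varphi_t\|_2^2$ and $t\|\nabla\varphi_t\|_2^2$ respectively, and both are at most $d\,t^{-d/2}$. Apply (9) to

$$\Xi_a=(\mathbb EU_1+\delta)^{-1/2}\,U_a\,(\mathbb EU_1+\delta)^{-1/2},\qquad R=d\,t^{-d/2}/\delta=o(m/\log m).$$

By the Borel–Cantelli lemma there is almost surely a sequence $\varepsilon_m\to0$ such that, for all $g$,

$$|\hat A-A|\le\varepsilon_m(A+\delta\|g\|_2^2),\qquad|\hat B-B|\le\varepsilon_m(B+\delta\|g\|_2^2). \tag{10}$$

*Lower bound.* Consider a subsequence along which $\mu_j$ is bounded. Put $g_i=T^*v_i/\kappa_i$, so that $\hat f_i=g_i*\varphi_t$. On the span of $g_1,\dots,g_j$ we have

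$$\delta\|g\|_2^2\le Q\le t\mu_j\hat A=o(\hat A).$$

So (10) gives $A=(1+o(1))\hat A$ on this span. Moreover $\hat B+\delta\|g\|_2^2\le Q$, because $\hat B$ is the first term of $t\hat\Omega_t$. Using (10) again,

$$\mathcal E(f)\le B/t\le(1+o(1))\,Q/t\le(1+o(1))\,\mu_j\int f^2dP. \tag{11}$$

These $f$ form a $j$-dimensional subspace of $L_2(P)$. Hence $\lambda_j\le\liminf\mu_j$.

*Eigenfunctions.* Suppose $\lambda_j<\Lambda<\lambda_{j+1}$. The previous step shows that the Gram matrix of $\hat f_1,\dots,\hat f_j$ tends to the identity, and (11) gives $\mathcal E(\hat f_i)\le\lambda_i+o(1)$. Let $\Pi$ be the projection on the first eigenfunctions $\phi_1,\dots,\phi_j$ of $L$. By the spectral theorem,

$$(\Lambda-\lambda_j)\|u-\Pi u\|^2\le\mathcal E(u)-\lambda_j\|u\|^2+\sum_{l\le j}(\lambda_j-\lambda_l)\langle u,\phi_l\rangle^2 .$$

Sum this over $u=\hat f_1,\dots,\hat f_j$. Since $\sum_i\langle\hat f_i,\phi_l\rangle^2\le1+o(1)$, the right side is at most $o(1)$. □

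In terms of the bandwidth $h=\sqrt t\to0$, a suitable $\delta$ exists whenever $mh^{d+2}/\log m\to\infty$. This is the condition under which [14] proves pointwise convergence for smooth densities on a $d$-dimensional manifold.

Spectral convergence is known for smaller bandwidths, and with rates, when the density is regular and bounded below on a domain or manifold [12, 9]. Certain singular sets are treated in [22]. Theorem 3.2 allows vanishing or unbounded densities, atoms, mixed dimensions, fractals and heavy tails. We know of no earlier such result for a graph Laplacian. The concentration step follows the analysis of kernel estimators of (1) in [19, 8], and Theorem 2.1 is what makes it available for a graph.

## 4 The cluster assumption in high dimension

From now on $P$ is known, as in [7], and we count labels. We call $P$ a *cluster* if it satisfies the log-Sobolev inequality

$$\operatorname{Ent}_P(f^2)\le2\int\|\nabla f\|^2dP \tag{12}$$

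for all bounded smooth $f$, where $\operatorname{Ent}(u)=\mathbb Eu\log u-\mathbb Eu\log\mathbb Eu$. This says that isolating a region of small mass $v$ costs a regularizer of order at least $v\log(1/v)$. The constant 2 fixes the unit of length.

The standard Gaussian is a cluster, and so is every 1-Lipschitz image of a cluster, however folded or singular. We use two standard consequences of (12), see [1, Chapter 5].

- The measure $P_s$ satisfies (12) with constant $2(1+s)$.
- We have $\mathbb Ee^{\langle\theta,X-\mathbb EX\rangle}\le e^{\|\theta\|^2/2}$. Averaging over $\theta\sim N(0,I/2)$ gives $\mathbb Ee^{\|X-\mathbb EX\|^2/4}\le2^{d/2}$.

The following lemma is the argument of Gross [13], run along the heat flow with the differential identity used in [10, 15].

**Lemma 4.1** *If $P$ is a cluster, $\alpha>1$ and $\beta-1=(1+t)(\alpha-1)$, then $S^*$ and $S$ are contractions from $L_\alpha$ to $L_\beta$.*

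**Proof:** By positivity and density, for $S^*$ it suffices to consider a Lipschitz $u$ lying between two positive constants. Put $u_s=((uP)*\varphi_s)/p_s$. Both $p_s$ and $u_sp_s$ solve the heat equation, so for fixed $\beta$

$$\partial_s(p_su_s^\beta)=\tfrac12\Delta(p_su_s^\beta)-\tfrac12\beta(\beta-1)\,p_su_s^{\beta-2}\|\nabla u_s\|^2 .$$

For $s>0$ these terms and $\nabla(p_su_s^\beta)$ are integrable, since Gaussian convolutions have integrable derivatives and finite Fisher information. The Laplacian therefore integrates to zero.

Now let $\beta=1+(1+s)(\alpha-1)$ vary with $s$. We obtain

$$\Big(\int u_s^\beta dP_s\Big)\frac d{ds}\log\|u_s\|_{L_\beta(P_s)}=\frac{\alpha-1}{\beta^2}\operatorname{Ent}_{P_s}(u_s^\beta)-\frac{\beta-1}2\int u_s^{\beta-2}\|\nabla u_s\|^2dP_s .$$

The log-Sobolev inequality for $P_s$, applied to $u_s^{\beta/2}$, shows that the right side is nonpositive.

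As $s\to0$, $u_s(X+\sqrt sZ)$ tends to $u(X)$ in mean square, because it predicts $u(X)$ at least as well as $u(X+\sqrt sZ)$ does. Thus the norm tends to $\|u\|_{L_\alpha(P)}$, which proves the claim for $S^*$. The claim for $S$ follows by duality. □

Let $N_t(\lambda)$ be the dimension of the spectral subspace of $L_t$ for $[0,\lambda]$.

**Theorem 4.2** *Let $P$ be any mixture of $J$ clusters in $\mathbb R^d$. For $0<t\le1$ and $\lambda\ge1$,*

$$N_t(\lambda)\le e^2J\,\Big(8+8d\log\frac{24}{\sqrt t}+16\lambda\Big)^\lambda .$$

**Proof:** Suppose first that $J=1$. Put $D(x)=\log K_t(x,x)$. The function $\rho_x$ is a probability density with respect to $P_t$ and $\int\rho_x^2dP_t=e^{D(x)}$, so $D\ge0$.

Fix $x$, and let $j\ge0$ be the least integer with $(1+t)^{2j}\ge1+D(x)$. Set $\alpha=1+(1+t)^{-2j}$. Jensen's inequality gives $\int\rho_x^\alpha dP_t\le e^{(\alpha-1)D(x)}\le e$. Applying Lemma 4.1 $2j$ times, we get

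$$\|(S^*S)^j\rho_x\|_{L_2(P_t)}\le e .$$

Let $\Pi$ be the spectral projection of $S^*S$ for $[(1+t\lambda)^{-1},1]$. By (7) its rank is $N_t(\lambda)$. Since $1+t\lambda\le(1+t)^\lambda$ and $(1+t)^{2j}\le4+4D(x)$,

$$\|\Pi\rho_x\|^2\le e^2(1+t)^{2j\lambda}\le e^2(4+4D(x))^\lambda .$$

If $g_1,\dots,g_N$ are orthonormal in the range of $\Pi$, then

$$2^{-\lambda}N\le\sum_i\|Sg_i\|^2=\int\sum_i\langle g_i,\rho_x\rangle^2dP(x)\le\int\|\Pi\rho_x\|^2dP(x).$$

We have thus shown

$$N_t(\lambda)\le e^2\,\mathbb E\big(8+8\log K_t(X,X)\big)^\lambda. \tag{13}$$

To bound this moment, assume $\mathbb EX=0$ and cut $\mathbb R^d$ into the cubes $C$ of the lattice $\sqrt t\,\mathbb Z^d$. By (5), $K_t(x,x)\le e^d/P(C)$ on $C$. Let $z_C$ be the point of the closed cube nearest to the origin. The Cauchy–Schwarz inequality gives

$$\begin{aligned}
\big(\mathbb Ee^{D(X)/2}\big)^2&\le e^d\Big(\sum_C\sqrt{P(C)}\Big)^2\le e^d\,\mathbb Ee^{\|X\|^2/4}\sum_Ce^{-\|z_C\|^2/4}\\
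&\le e^d\,2^{d/2}\big(2+2\sqrt{\pi/t}\big)^d\le(24/\sqrt t)^d .
\end{aligned}$$

So $D(X)$ exceeds $d\log(24/\sqrt t)+s$ with probability at most $e^{-s/2}$. Its $L_\lambda$ norm is therefore at most $d\log(24/\sqrt t)+2\lambda$, and (13) gives the result.

For $P=\sum_iw_iP^{(i)}$ we use that (2) is linear in the measure, which gives $\mathcal E_t\ge\sum_iw_i\mathcal E_t^{(i)}$. Suppose $N_t(\lambda)$ exceeded the sum of the $J$ counts. The spectral subspace would then contain some $u\ne0$ which is orthogonal, in each $L_2(P^{(i)})$, to the corresponding subspace of $P^{(i)}$. It would satisfy $\mathcal E_t(u)>\lambda\|u\|^2$, a contradiction. □

For $P=N(0,I)$, the Hermite polynomials of degree $q$ have eigenvalue $((1+t)^q-1)/t\approx q$, and there are about $d^q/q!$ of them. So the exponent $\lambda$ is the Gaussian one.

Spectral bounds from hypercontractivity were obtained in [17] under a lower bound on curvature. Here no curvature is needed. Its role is played by the finite diagonal $K_t(x,x)$, which the regularizer (1) lacks when $d\ge2$. This diagonal can be exponentially large in $d$, but only its logarithm enters (13).

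We now observe independent pairs $(x_i,y_i)$, $i\le n$, with $x_i\sim P$, $\mathbb E[y_i\mid x_i]=f(x_i)$ and $\operatorname{Var}(y_i\mid x_i)\le1$. Let $\phi_j$ be orthonormal eigenfunctions of $K_t$, ordered by decreasing eigenvalue, and set

$$\hat f=\sum_{j\le N_t(\lambda)}\Big(\frac1n\sum_{i=1}^ny_i\phi_j(x_i)\Big)\phi_j .$$

We measure the target by (1) at a finite resolution $r$. Let $\ell(x)$ be the Lipschitz constant of $f$ on the open ball of radius $r$ around $x$, and put $\sigma^2=\int\ell^2dP$. A 1-Lipschitz function has $\sigma\le1$. Jumps at distance more than $r$ from the support cost nothing.

**Theorem 4.3** *Let $P$ be a mixture of $J$ clusters and $|f|\le M$, with $M\ge1$ and $0<r\le1$. Take $\sqrt t=r^2/(Md^2)$. Then for $\lambda\ge1$*

$$\mathbb E\|\hat f-f\|_{L_2(P)}^2\le\Big(\frac\sigma{\sqrt\lambda}+\frac{\sigma+8}d\Big)^2+\frac{2M^2N_t(\lambda)}n. \tag{14}$$

*In particular, let $d\to\infty$ with $M=\log d$, $r=1/d$, $\sigma\le1$ and $n=Jd^a$, where $3/2\le a\le d^{o(1)}$. For a suitable $\lambda$, uniformly in $P$ and $f$,*

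$$\mathbb E\|\hat f-f\|^2_{L_2(P)}\le\frac{1+o(1)}a=(1+o(1))\frac{\log d}{\log(n/J)}. \tag{15}$$

**Proof:** Each coefficient is estimated without bias and with variance at most $(M^2+1)/n$. It remains to bound the distance from $f$ to the span of the $\phi_j$.

Fix $x$ with $\ell(x)<\infty$. Extend $f$ from the ball around $x$ to an $\ell(x)$-Lipschitz function $\bar f$ bounded by $M$. Since $\mathbb P[\sqrt t\|Z\|\ge r]\le3d^2t^2/r^4$,

$$\big(\mathbb E(f-\bar f)^2(x+\sqrt tZ)\big)^{1/2}\le2\sqrt3\,Mdt/r^2\le4\sqrt t/d .$$

Put $f_t=f*\varphi_t$. The Gaussian Poincaré inequality and the Lipschitz bound for $\bar f$ give

$$\operatorname{Var}\big(f(x+\sqrt tZ)\big)^{1/2}\le\sqrt t\,(\ell(x)+4/d),\qquad|f_t(x)-f(x)|\le\sqrt{td}\,\ell(x)+4\sqrt t/d .$$

By (4), $\Omega_t(f_t)\le(\sigma+4/d)^2$, so $f_t$ is within $(\sigma+4/d)/\sqrt\lambda$ of the span. Also $\|f_t-f\|\le(\sigma+4)/d$. This proves (14).

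For (15), fix $0<\varepsilon\le1/3$ and take $\lambda=(1-\varepsilon)a$. Theorem 4.2 gives $N_t(\lambda)\le e^2Jd^{(1+o(1))\lambda}$. The last term of (14) is then $O(d^{-\varepsilon a/2}\log^2d)=o(1/a)$. Finally let $\varepsilon$ tend to $0$ slowly. □

The same estimator learns a decision boundary lying in a region of low density. Let $f$ equal $1$ on a set and $-1$ off it. Suppose that for all $s$ the $s$-neighborhood of the boundary has mass at most $\Gamma s$, with $\Gamma\ge1$. Multiplying $f$ by $\min(1,\operatorname{dist}(\cdot,\text{boundary})/s)$ changes it by at most $\sqrt{\Gamma s}$ in $L_2(P)$, and for $s\ge r$ the product has $\sigma^2\le2\Gamma/s$. Take $s=\lambda^{-1/2}$. In the range of (15), the proof above shows that $\operatorname{sign}\hat f$ errs with probability $O(\Gamma/\sqrt a)$. For Gaussian inputs, this is the bound of [16].

The closest result to (15) is due to Bizeul and Klartag [5]. They obtain the rate $\log d/\log n$, up to constants, for log-concave measures under which polynomials approximate Lipschitz functions as well as in Gaussian space. Strongly log-concave measures have this property [25]. Theorem 4.3 needs no convexity, density or polynomial approximation. On the other hand, the least squares estimator of [5] does not need to know $P$. We show next that in our generality this knowledge is indispensable.

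## 5 Optimality and the value of knowing the marginal

In this section labels are noiseless, which only makes the lower bounds stronger. Call $f$ *admissible* if it is 1-Lipschitz and $|f|\le\log d$. The risk of an estimator is $\mathbb E\|\hat f-f\|^2_{L_2(P)}$.

**Proposition 5.1** *Fix an integer $q\ge2$, and let $P=N(0,I)$ and $n=o(d^q)$. Every estimator has risk at least $1/q-o(1)$ on some admissible function.*

**Proof:** Let $\psi(x)=d^{-q/2}x^{\otimes q}$ and $h=\langle A,\psi\rangle$, where the tensor $A$ has independent standard Gaussian entries. Let $\bar h$ be $h$ clipped to $[-\log d,\log d]$. Fix $\varepsilon>0$. Constants may depend on $q$ and $\varepsilon$.

By a union bound over nets of the sphere, outside an event of probability $e^{-cd}$ we have $\langle A,u_1\otimes\dots\otimes u_q\rangle\le C\sqrt d$ for all unit vectors $u_i$. The Hessian of $h$ then has operator norm $O(d^{-1/2})$ on the ball of radius $2\sqrt d$. Let $G$ be the part of this ball where $\|\nabla h\|\le\sqrt q+\varepsilon$.

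For large $d$, the function $\bar h$ is $(\sqrt q+2\varepsilon)$-Lipschitz on $G$. This follows from Taylor's formula for points closer than $2\log d$, and from the clipping for the others. So $\bar h/(\sqrt q+2\varepsilon)$ extends from $G$ to an admissible function $f_A$. On the exceptional event put $f_A=0$.

For fixed $x$, the vector $\nabla h(x)$ is centered Gaussian with covariance

$$d^{-q}\|x\|^{2q-2}\big(qI+q(q-1)xx^\top/\|x\|^2\big).$$

Concentration of Gaussian norms gives $\mathbb P[X\notin G]\le e^{-cd}$, the probability being over $X$ and $A$. Thus the $n$ training points and an independent test point all lie in $G$, except with exponentially small probability.

We may assume that the estimator is bounded by $\log d$. Also $\mathbb E(h-\bar h)^2(X)\le\mathbb Eh(X)^4/\log^2d=o(1)$. It is therefore enough to show that predicting $h$ from $n$ of its values has Bayes risk at least $1-o(1)$.

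The posterior mean of $h$ is $\langle\Pi A,\psi\rangle$, where $\Pi$ projects on the span of the $\psi(x_i)$. With $V=\mathbb E\psi(X)\psi(X)^\top$, its risk is $\operatorname{tr}V-\mathbb E\operatorname{tr}\Pi V$. Now $\operatorname{tr}V\ge1$, whereas for an independent copy $X'$ of $X$

$$(\operatorname{tr}\Pi V)^2\le n\operatorname{tr}V^2=n\,d^{-2q}\,\mathbb E\langle X,X'\rangle^{2q}=O(nd^{-q})=o(1).$$

Letting $\varepsilon\to0$ finishes the proof. □

Consider the minimax risk over admissible functions, for the worst known cluster. For $n=d^a$ with fixed $a\ge3/2$, it lies asymptotically between $1/(\lfloor a\rfloor+1)$ and $1/a$. For $n=\lfloor d^q/\log d\rfloor$ it converges to exactly $1/q$. *The constant in (15) cannot be lowered, and at these sample sizes no cluster is harder than the Gaussian.*

Separations between supervised and semi-supervised learning on manifolds go back to [18]. The next one holds within the class covered by Theorem 4.3. Recall that a 1-Lipschitz function has variance at most 1 on a cluster, so that a constant already achieves risk 1.

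**Proposition 5.2** *Let $n\le\exp(d/\log^3d)$. Every estimator which sees only $n$ labeled examples has risk at least $1-o(1)$ for some cluster and some admissible function.*

**Proof:** Let $b=\lfloor d/\log^2d\rfloor$ and let $q\sim d/\log^3d$ be odd. Put $\psi(u)=u^{\otimes q}$ on the unit sphere of $\mathbb R^b$. Since $\|\psi(u)-\psi(v)\|^2=2-2\langle u,v\rangle^q$,

$$2\big(1-e^{-q\|u-v\|^2/2}\big)\le\|\psi(u)-\psi(v)\|^2\le q\|u-v\|^2. \tag{16}$$

*Embedding.* We project this manifold at random, as in [2]. Any two distinct points of the sphere can be written as $e\cos\theta\pm e'\sin\theta$, with $e,e'$ orthonormal and $0<\theta\le\pi/2$. The vector $(\psi(u)-\psi(v))/2\theta$ is the average over $[-\theta,\theta]$ of the derivative of $s\mapsto\psi(e\cos s+e'\sin s)$. This derivative is a sum of $q$ tensor products of $q$ unit vectors. The average is therefore a $Cq^2$-Lipschitz function of $(e,e',\theta)$. By (16), its norm is bounded below by an absolute constant.

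The set $\mathcal S$ of normalized differences $\psi(u)-\psi(v)$ thus has covering numbers at most $(Cq^2/\eta)^{2b+1}$ at scale $\eta$. Let $A$ be a standard Gaussian $d\times b^q$ matrix. Dudley's bound and the matrix deviation inequality [23, Theorems 8.1.3 and 9.1.1] give

$$\mathbb E\sup_{z\in\mathcal S}\big|\|Az\|-\sqrt d\big|\le C\sqrt{b\log q}=O\big(\sqrt{d/\log d}\big).$$

Put $\varepsilon=(\log d)^{-1/4}$. By Gaussian concentration, the supremum is at most $\varepsilon\sqrt d$ outside an event of probability $e^{-c\varepsilon^2d}$. We call such a matrix $A$ good, and define

$$F(u)=\frac{\sqrt{b-2}}{(1+\varepsilon)\sqrt{qd}}\,A\psi(u).$$

*The learning problem.* For good $A$, the map $F$ is $\sqrt{b-2}$-Lipschitz by (16). The uniform measure on the sphere satisfies (12) with constant $2/(b-2)$, by the Bakry–Émery criterion [1]. Its image $P_A$ under $F$ is therefore a cluster.

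Put $B=(\log d)^{1/4}$, so that $B^2q/b\to0$. The lower bound in (16) gives

$$\|F(u)-F(v)\|\ge c_d\min\big(\sqrt b\,\|u-v\|,\,2B\big)$$

with a deterministic $c_d\to1$. Let $y(u)$ be $c_d$ times the clipping of $\sqrt b\,u^{(1)}$ to $[-B,B]$, where $u^{(1)}$ is the first coordinate. Then $F(u)\mapsto y(u)$ extends to an admissible function $f_A$. The variance of $y(u)$ tends to 1.

*Indistinguishability.* Let $u_0,\dots,u_n$ be independent and uniform, and let $A$ be unconditioned. Given the $u_i$, the matrix with columns $A\psi(u_i)$ has $d$ independent rows of law $N(0,\Sigma)$, where $\Sigma_{ij}=\langle u_i,u_j\rangle^q$.

Its total variation distance to a standard Gaussian matrix is at most $2\sqrt d\,\|\Sigma-I\|_F$. This is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise the relative entropy is at most $\frac d2\|\Sigma-I\|_F^2$, and Pinsker's inequality applies. For large $d$,

$$\mathbb E\|\Sigma-I\|_F^2\le(n+1)^2(2q/b)^q\le e^{-q}.$$

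So, up to total variation $2\sqrt d\,e^{-q/2}$, the inputs $F(u_0),\dots,F(u_n)$ are independent of the labels. In that case no prediction of $y(u_0)$ has mean squared error below its variance.

We may assume that the estimator is bounded by $B$. Both the total variation error and the matrices which are not good then contribute $o(1)$. The average risk over good $A$ is thus at least $1-o(1)$. □

Since labels can be discarded, the same bound holds when some of the $n$ examples are unlabeled.

Condition (12) cannot be weakened to the spectral gap inequality $\operatorname{Var}_Pf\le\int\|\nabla f\|^2dP$. Take $P$ uniform on $e^{cd}$ unit segments which leave the origin at mutual angles of at least $60^\circ$. Integrating along each segment gives this inequality. The functions $\pm\|x\|/2$, with an independent sign on each segment, are 1-Lipschitz. The risk is then at least $1/24$ until half of the segments carry a label, even when $P$ is known.

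## 6 Conclusion

Weighting all the derivatives of the Gaussian regularizer by the marginal distribution gives an explicit kernel, which is also a normalized graph. The spectrum of this graph is consistent for every distribution. On log-Sobolev clusters it has essentially as few small eigenvalues as Gaussian space. As a result, knowing the marginal reduces the number of labels from almost exponential to polynomial in the dimension.

These results are statistical, and we make no claim about running time. By Proposition 5.2, no polynomial unlabeled sample can replace the knowledge of $P$ in general. We also leave open whether the worst risk for $n=d^a$ follows the staircase $1/\lceil a\rceil$ or the curve $1/a$ between the integers.

## Footnotes

¹ In [7], $t=\sigma_r^2/2$, the series is multiplied by $t$, and iterated Laplacians replace the tensors $D^kf$. The two versions agree for Lebesgue measure, by Plancherel's theorem, but not for a general weight. The version with iterated Laplacians need not have a kernel on $\mathbb R^d$. If $d\ge2$ and $P$ is supported in the unit ball, the harmonic polynomials $\operatorname{Re}((x_1+ix_2)/2)^k$ tend to zero in that norm but equal 1 at $(2,0,\dots,0)$.
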